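# How Flexible Can Load Balancing Be? Sharp Logarithmic Boundary Layers for Heavy-traffic Delay Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Tan and Shroff showed that a dispatcher may act arbitrarily inside a cone and remain throughput and heavy-traffic delay optimal, provided it favors shorter queues outside. We determine how far this free region can be enlarged. We use their model, with $N$ fixed and bounded arrivals and services, and assume that the arrival law converges at rate $O(\epsilon)$ as the spare capacity $\epsilon$ vanishes. Our regions require the $k$ shortest queues to have average length at least $g_k(w)$, where $w$ is the total number of tasks and $g_1\le\dots\le g_{N-1}$ are nondecreasing and sublinear.

For explicit constants $\kappa_k$, all such policies are optimal only if $\kappa_kg_k(w)-\log w\to\infty$ for every $k$. This condition is also sufficient unless the constants tie, and with ties it is sharp up to a factor $1+o(1)$ in the $g_k$. In particular, their theorem holds for the region $\{\min_n q_n\ge g(w)\}$ exactly when $g(w)/\log w\to\infty$. Without ties, thinning the critical layer by a factor $\beta<1$ raises the worst-case mean queue length to $\Theta(\epsilon^{-1/\beta})$.

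## 1 Introduction

A dispatcher feeds $N$ parallel queues in discrete time. Server $n$ has rate $\mu_n$, and tasks arrive at rate $\sum_n\mu_n-\epsilon$. A policy is heavy-traffic delay optimal if, as $\epsilon\downarrow0$, its mean total queue length matches to first order that of a single server with the combined capacity.

The classical route to this property is to keep the queues nearly equal, as join-shortest-queue (JSQ) and power-of-$d$ do. Zhou, Tan and Shroff [11] showed that much less is needed. With $|q|$ denoting the total number of tasks, their cone is
$$\mathcal K_\alpha=\Big\{q\ge0:\ \min_n q_n\ge \frac{\alpha|q|}{1+(N-1)\alpha}\Big\},\qquad 0<\alpha\le1 .$$
Their Theorem 2 allows *any* dispatching inside $\mathcal K_\alpha$, as long as shorter queues are favored by a margin $\delta>0$ outside. They attribute this to the absence from the cone of "bad points", where one queue is empty and another is not.

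The cone still constrains the dispatcher on a positive fraction of all states, and many larger regions have no bad points. We ask which of these can be handed over to an arbitrary policy. Our contributions are as follows.

- **An exact criterion (Theorem 1).** Let the free region be defined by nondecreasing, sublinear lower bounds $g_1\le\dots\le g_{N-1}$ on the averages of the $k$ shortest queues. Unless $\kappa_kg_k(w)-\log w\to\infty$ for every $k$, we construct a load-independent policy that is not optimal. Under a no-tie condition on the $\kappa_k$, we prove the converse. The servers may be heterogeneous.
- **The cost of going further (Theorem 2).** Under the same condition, thinning the critical layer by a factor $\beta<1$ preserves throughput optimality and creates no bad points. Yet the worst-case mean queue length becomes $\Theta(\epsilon^{-1/\beta})$, which is polynomially worse than proportional random routing.
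- **Consequences for specific rules (Corollaries 1 and 2).** The linear clearance in Theorem 2 of [11] can be replaced by a nondecreasing sublinear $g(w)$ if and only if $g(w)/\log w\to\infty$. In a Bernoulli system with small rates, power-of-3 has the same critical clearance constant as JSQ, while power-of-2 has a larger one.
- **A bound for every rule (Proposition 1).** Logarithmic clearance is necessary whatever the dispatcher does outside the free region.

All results assume fixed $N$, bounded arrivals and services, and $O(\epsilon)$ convergence of the arrival law.

### 1.1 Related Work

The logarithmic scale is classical. Kelly and Laws [7] conjectured that a threshold growing logarithmically with the congestion suffices for optimal routing to two servers. For one threshold policy with two exponential servers, Teh and Ward [10] identified the critical logarithmic growth at the level of diffusion limits. Bell and Williams [1] used such thresholds for scheduling. Zhou, Tan and Shroff [12] proved that a threshold $K\log(1/\epsilon)$ suffices in steady state for a pull-based policy with $N$ servers. These thresholds all depend on the load. Meyn [9] proved asymptotic optimality with load-independent, state-dependent safety stocks in three examples, including a routing model. We take the idea of a state-dependent logarithmic boundary from that work.

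The closest results are those of [9] and [10], which concern particular policies. What is new here is a necessary and sufficient steady-state condition for the whole class of policies that are arbitrary on a region, for any $N$. It has a separate constraint for each number of short queues.

Our way of measuring preference for shorter queues follows the partial-sum conditions of [6, 8], which are imposed there at every state. Guardrails [4] also constrain an arbitrary dispatcher, in a size-aware model. We use the drift framework of [3, 11]. The smoothing of a minimum of linear functions in Claim 1 is borrowed from the subsolution method of Dupuis and Wang [2]. The additional work here is to make that smoothing lose only a constant factor.

### 1.2 Notations

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. A set $J\subseteq\mathcal N$ is *proper* if $J\ne\emptyset,\mathcal N$. Its indicator vector is $\mathbf 1_J$, and $x_J=\sum_{n\in J}x_n$ for a vector $x$. The average of the $k$ smallest coordinates of $q$ is $\ell_k(q)$, so $\ell_1(q)=\min_nq_n$. Logarithms are natural.

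Positive constants $c,C$ may change from line to line and never depend on the state or on $\epsilon$. Unless stated otherwise, $\epsilon$ is small and $o(1)$ refers to $\epsilon\downarrow0$.

## 2 System Model and Preliminaries

### 2.1 System Model

**Arrival and service.** In each slot a batch of $A\le A_{\max}$ tasks arrives, and server $n$ offers $S_n\le S_{\max}$ units of service. These nonnegative integer variables are mutually independent and i.i.d. over slots. The mean of $S_n$ is $\mu_n>0$ and its variance is $\nu_n^2$. Put $\mu_\Sigma=\sum_n\mu_n$.

For each $\epsilon\in[0,\mu_\Sigma)$ we have an arrival law $A^{(\epsilon)}$ with mean $\lambda=\mu_\Sigma-\epsilon$ and $\mathbb P(A^{(\epsilon)}=0)>0$. We add to the model of [11] the assumption that **$A^{(\epsilon)}$ is within $O(\epsilon)$ of $A^{(0)}$ in total variation.** This holds, for example, if each batch of $A^{(0)}$ is deleted with probability $\epsilon/\mu_\Sigma$.

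Let $\mathcal E$ be the event that $A=0$ and $S_n\ge1$ for all $n$. Then $\mathbb P(\mathcal E)\ge c$.

**Queue dynamics.** In state $q$, a policy sends the batch to queue $n$ with probability $P_n(q)$, which does not depend on $\epsilon$. Let $X$ be the vector of arrivals minus offered services. The next state is
$$Q^+=\max(Q+X,0)=Q+X+U,$$
where $U$ is the unused service. Both $\|X\|_1$ and $\|Q^+-Q\|_1$ are at most $D=A_{\max}+NS_{\max}$.

Put $W=|Q|$, $W^+=|Q^+|$ and $U_\Sigma=\sum_nU_n$. We write $\mathbb E_q$ for a one-slot expectation from $q$, and $\mathbb E$ for a steady-state expectation. The empty state is reachable from every state and has a self-loop, so there is a single closed class and it is aperiodic.

### 2.2 Preliminaries

**Definition 1** ([11]). A policy is *throughput optimal* if, for every $\epsilon>0$, the chain is positive recurrent and all steady-state moments of $W$ are finite. It is *heavy-traffic delay optimal* if $\limsup_{\epsilon\downarrow0}\epsilon\,\mathbb EW\le\zeta/2$, where $\zeta=\operatorname{Var}A^{(0)}+\sum_n\nu_n^2$. We call it *optimal* if it has both properties.

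**Lemma 1.** *Let $\mathcal T=\mathbb E[W^+U_\Sigma]$. The following hold uniformly over throughput optimal policies.*

*(a) $\mathbb EU_\Sigma=\epsilon$ and $\epsilon\,\mathbb EW=\zeta/2+\mathcal T+O(\epsilon)$. Hence the policy is optimal if and only if $\mathcal T\to0$.*

*(b) $\mathbb P(W\le x)\le C\epsilon(1+x)$ for all $x\ge0$.*

*(c) For fixed $t>0$, $\mathbb E[(1+\epsilon W)e^{-t\ell_1(Q)}]\le o(1)(1+\mathcal T)$.*

*Proof.* See Appendix A. Part (a) is from [11]. ∎

We next describe how shorter queues are favored. A proper set $J$ is a *bottom set* at $q$ if every queue in $J$ is strictly shorter than every queue outside $J$. The bottom sets at a state are nested.

**Definition 2.** A *profile* is a nondecreasing submodular set function $\rho$ with $\rho(\emptyset)=0$, $\rho(\mathcal N)=1$, and $\rho(J)>\mu_J/\mu_\Sigma$ for proper $J$. A policy *meets $\rho$ at $q$* if $P_J(q)\ge\rho(J)$ for every bottom set $J$. The class $\Pi(\mathcal F,\rho)$ consists of all policies that meet $\rho$ at every state outside the *free region* $\mathcal F$.

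Order the queues by length, with ties broken at random, and let $J_k$ be the first $k$. The *reference rule* of $\rho$ chooses the $k$th queue with probability $\rho(J_k)-\rho(J_{k-1})$. It meets $\rho$ everywhere. It also satisfies
$$P_I(q)\le\rho(I)\quad\text{for every set } I. \tag{1}$$
Indeed, if the $k$th queue is in $I$, submodularity bounds its probability by $\rho(J_k\cap I)-\rho(J_{k-1}\cap I)$, and these terms telescope.

Three examples, specified on proper sets, are:

- JSQ: $\rho(J)=1$.
- Power-of-$d$, for $d\ge2$ and equal rates: $\rho(J)=1-\binom{N-|J|}{d}\big/\binom Nd$.
- The $\delta$-tilt, for $0<\delta\le\min_n\mu_n/\mu_\Sigma$: $\rho_\delta(J)=\mu_J/\mu_\Sigma+\delta$.

For proper $J$ and $r\in[0,1]$, put
$$M(J,r,\theta)=\big(1-r+r\,\mathbb Ee^{-\theta A^{(0)}}\big)\prod_{n\in J}\mathbb Ee^{\theta S_n}.$$
This is $\mathbb E_qe^{-\theta X_J}$ when $\epsilon=0$ and $P_J(q)=r$. For $\theta>0$ it is affine and strictly decreasing in $r$. As a function of $\theta$ it is convex, equals $1$ at $0$, and tends to infinity. If $r>\mu_J/\mu_\Sigma$, its slope at $0$ is negative, so $M=1$ has a unique positive root $\theta(J,r)$. For $1\le k<N$ define
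$$\theta_k=\min_{|J|=k}\theta(J,\rho(J)),\qquad \kappa_k=k\theta_k,\qquad V(q)=\min_{1\le k<N}\kappa_k\ell_k(q).$$
The *no-tie condition* is
$$\kappa_k\ne\min_{j<k}\kappa_j\qquad\text{for }2\le k<N. \tag{T}$$
It is vacuous for $N=2$, and it holds for $\rho_\delta$ whenever $\delta$ is small (Appendix D).

Finally, a *stock function* is a nondecreasing $g:[0,\infty)\to[0,\infty)$ with $g(w)=o(w)$ as $w\to\infty$. For stock functions $g_1\le\dots\le g_{N-1}$, let
$$\mathcal F_g=\{q:\ \ell_k(q)\ge g_k(|q|)\text{ for }1\le k<N\}.$$
Ordering the $g_k$ loses no generality, because $\ell_k$ is nondecreasing in $k$.

## 3 Main Results

### 3.1 The Shape of the Free Region

**Theorem 1.** *Fix a profile $\rho$ and stock functions $g_1\le\dots\le g_{N-1}$.*

*(a) Every policy in $\Pi(\mathcal F_g,\rho)$ is throughput optimal if and only if $g_1(w)\to\infty$.*

*(b) If every policy in $\Pi(\mathcal F_g,\rho)$ is optimal, then*
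$$\lim_{w\to\infty}\big(\kappa_kg_k(w)-\log w\big)=\infty\qquad\text{for every }1\le k<N. \tag{2}$$

*(c) Under (T), condition (2) implies that every policy in the class is optimal. Without (T), the same conclusion holds if $\liminf_{w\to\infty}\kappa_kg_k(w)/\log w>1$ for every $k$.*

*The counterexamples behind (a) and (b) use exactly the reference rule outside $\mathcal F_g$.*

*Proof.* See Section 4.1. ∎

The intuition is as follows. Inside the free region, a policy can hold $k$ queues at the edge, where together they contain about $kg_k(W)$ tasks. From there they drain against the preference rule at a rate of order $e^{-\kappa_kg_k(W)}$. The total rate of unused service is $\epsilon$, and optimality requires that almost none of it occur while $W$ is of order $1/\epsilon$. So we need $We^{-\kappa_kg_k(W)}\to0$, which is (2). The main difficulty in (c) is that queues may also drain in stages, in changing groups. We show that under (T) this gains at most a constant factor.

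The next result measures the damage when (2) fails.

**Theorem 2.** *Assume (T). Let $0<\beta\le1$ and $\mathcal F=\{q:V(q)\ge\beta\log(1+|q|)\}$. Every policy in $\Pi(\mathcal F,\rho)$ is throughput optimal, and*
$$\sup_{\Pi(\mathcal F,\rho)}\mathbb EW=\Theta(\epsilon^{-1/\beta}).$$
*A single load-independent policy attains this order.*

*Proof.* See Section 4.2. ∎

**Remark 1.** For $\beta>1$, every policy in this class is optimal by Theorem 1. For every $\beta>0$ the region has no bad points, and its distance from the boundary tends to infinity. Excluding bad points therefore does not make a free region safe.

### 3.2 Flexible Load Balancing Revisited

Let $\Delta_n$ be the probability of choosing the $n$th shortest queue, minus that queue's share of $\mu_\Sigma$. Call a dispatching distribution *$\delta$-tilted* if $\Delta_1\ge\delta$, $\Delta_N\le-\delta$, and the $\Delta_n$ are nonnegative up to some index and nonpositive after it. This is the hypothesis of Theorem 2 in [11], read so that it includes JSQ, as Remark 3 there intends.

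**Corollary 1.** *Let $g$ be a stock function, and consider the policies that are $\delta$-tilted outside $\{q:\min_nq_n\ge g(|q|)\}$.*

*(a) For each sufficiently small $\delta$, they are all optimal if and only if $\theta_1g(w)-\log w\to\infty$, where $\theta_1$ is computed from $\rho_\delta$.*

*(b) They are all optimal for every $\delta>0$ if and only if $g(w)/\log w\to\infty$.*

*Proof.* See Appendix D. ∎

Among the states with $w$ tasks, the dispatcher thus needs to be constrained only on a fraction slightly larger in order than $(\log w)/w$. The next example shows that the constraints with $k>1$ can be the binding ones.

**Corollary 2.** *Let $N\ge3$. Let the services be Bernoulli($\mu$) and the arrivals Bernoulli($N\mu-\epsilon$), with $\mu$ sufficiently small given $N$. Let $b_d$ be the infimum of those $b$ for which every policy using power-of-$d$ outside $\{\min_nq_n\ge b\log(1+|q|)\}$ is optimal. Then*
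$$b_2>b_3=\dots=b_N .$$
*As $\mu\to0$, we have $1/b_2\to\log2$ and $1/b_N\to(N-1)\log\frac N{N-1}$.*

*Proof.* See Appendix D. ∎

For JSQ ($d=N$), examining one short queue would suggest $b\approx1/\log N$. The true limiting value exceeds $1$, because it is easier for $N-1$ queues to drain together.

### 3.3 Generalization

No choice of rule outside the free region removes the logarithm. Let $\theta^*=\max_n\theta(\{n\},1)$.

**Proposition 1.** *Let $g$ be a stock function. Suppose that a policy sends the batch to a longest queue whenever $\min_nq_n\ge g(|q|)$, and behaves in any way elsewhere. If it is optimal, then $\theta^*g(w)-\log w\to\infty$.*

*Proof.* See Appendix E. ∎

For two identical servers, Theorem 1 shows that JSQ attains this bound.

## 4 Proofs

We use two auxiliary functions. For $R>0$, define $\varphi$ on $\mathbb R$ by $\varphi(0)=0$ and $\varphi'(x)=\min\{\max(x,0)/R,1\}$. It is $1$-Lipschitz, and
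$$\varphi(x+u)\le\varphi(x)+\varphi'(x)u+u^2/(2R). \tag{3}$$
For a possibly empty set $I\ne\mathcal N$, let
$$\Phi_I(q)=\sum_{J\text{ proper},\ J\not\subseteq I}b^{|J|}\exp\big(-\gamma2^{-|J|}q_J\big),\qquad\gamma=\min_k\theta_k .$$

**Lemma 2.** *The constant $b$ can be fixed so that the following holds for all small $\epsilon\ge0$. If $P_J(q)\ge\rho(J)$ for every bottom set $J\not\subseteq I$, then*
$$\mathbb E_q\Phi_I(Q^+)\le(1-c)\Phi_I(q)+Ce^{-c|q|}.$$
*The constants do not depend on the policy.*

*Proof.* See Appendix B. ∎

### 4.1 Proof of Theorem 1

#### 4.1.1 Throughput Optimality

The following gives the "if" part of Theorem 1(a).

**Proposition 2.** *If $\ell_1(q)\to\infty$ as $|q|\to\infty$ within $\mathcal F$, then every policy in $\Pi(\mathcal F,\rho)$ is throughput optimal.*

*Proof.* Fix any $\epsilon>0$ and let $H(q)=\sum_n\varphi(q_n)$. Outside a finite set, we have $\max_nq_n\ge R$, and either $q\notin\mathcal F$ or $\ell_1(q)\ge R$. In the first case, the vector $(1-\varphi'(q_n))_n$ is a nonnegative combination of indicators of bottom sets. In the second case it vanishes. Either way,
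$$\sum_nP_n\varphi'(q_n)\le\sum_n\frac{\mu_n}{\mu_\Sigma}\varphi'(q_n).$$
Since $\varphi(Q_n^+)=\varphi(q_n+X_n)$, inequality (3) gives
$$\mathbb E_qH(Q^+)-H(q)\le\sum_n\varphi'(q_n)(\lambda P_n-\mu_n)+\frac{D^2}{2R}\le-\epsilon\,\frac{\min_n\mu_n}{\mu_\Sigma}+\frac{D^2}{2R}.$$
Choose $R$ so that this is negative. The increments of $H$ are bounded, so for small $s>0$ the function $e^{sH}$ contracts in expectation outside a finite set (cf. [5]). The Foster–Lyapunov criterion gives positive recurrence and $\mathbb Ee^{sH(Q)}<\infty$. Finally, $H(q)\ge|q|-NR$. ∎

#### 4.1.2 The Upper Bound

This subsection uses only (T) and the inequalities $0<\theta_{|J|}\le\theta(J,\rho(J))$. It therefore remains valid if the $\theta_k$ are replaced by smaller positive numbers for which (T) holds. All its constants are uniform over policies.

For proper $J$, put $v^J=\theta_{|J|}\mathbf 1_J$, so that $V(q)=\min_J\langle v^J,q\rangle$. For $L\ge1$ define
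$$y(q)=\Big(\sum_{J\text{ proper}}e^{-\langle v^J,q\rangle/L}\Big)^L,\qquad\text{so that}\quad e^{-V}\le y\le2^{NL}e^{-V}.$$

**Claim 1.** *Assume (T) and let $\epsilon=0$. There are $L\ge1$ and $\eta>0$ such that, whenever $V(q)>0$ and the policy meets $\rho$ at $q$,*
$$\mathbb E_q\,y(q+X)\le y(q)+Cy(q)^{1+2\eta}+Ce^{-c|q|}.$$

The proof is in Appendix C. We now remove the middle term and account for unused service.

**Lemma 3.** *Assume (T) and let $\epsilon=0$. There is a function $\Gamma$ with $0\le\Gamma\le Ce^{-V}$ such that, whenever the policy meets $\rho$ at $q$,*
$$\mathbb E_q[\Gamma(Q^+)+U_\Sigma]\le\Gamma(q)+Ce^{-c|q|}. \tag{4}$$

*Proof.* Let $F(u)=u-u^{1+\eta}$ on an interval $[0,u_1]$ where it is increasing, and let $F(u)=F(u_1)$ for $u>u_1$.

Suppose that $V(q)\ge V_0$, a large constant. Then $\ell_1(q)\ge V(q)/\kappa_1\ge D$, so $U=0$. Also $y=y(q)$ and $y^+=y(Q^+)$ both lie in $[0,u_1]$. On $\mathcal E$ we have $y^+\ge e^{\min_k\kappa_k}y$. Strict convexity therefore gives
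$$(y^+)^{1+\eta}\ge y^{1+\eta}+(1+\eta)y^\eta(y^+-y)+cy^{1+\eta}1_{\mathcal E}.$$
By Claim 1 and $0\le F'(y)\le1$,
$$\mathbb E_qF(y^+)\le F(y)+Cy^{1+2\eta}-cy^{1+\eta}+Ce^{-c|q|}.$$
For large $V_0$, every positive multiple of $\Psi=F\circ y$ thus satisfies (4) on $\{V\ge V_0\}$.

Next, $U_\Sigma\le D\,1\{\ell_1(q)<D\}\le C\Phi_\emptyset(q)$. By Lemma 2, a large multiple $\Phi$ of $\Phi_\emptyset$ satisfies (4) with no restriction on $V$.

The function $\Phi$ is bounded, and $\Psi$ is bounded away from zero on $\{V<V_0\}$. Choose $B$ so that $B\Psi\ge\Phi$ on that set, and put $\Gamma=\min(\Phi,B\Psi)$. At each state, one of the two functions both attains the minimum and satisfies (4). Bounding $\Gamma(Q^+)$ by that function proves (4). ∎

**Proposition 3.** *Assume (T). For any region $\mathcal F$ and any throughput optimal policy in $\Pi(\mathcal F,\rho)$,*
$$\mathcal T\le o(1)+C\,\mathbb E\big[We^{-V(Q)}1\{Q\in\mathcal F\}\big].$$

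*Proof.* For every state and every outcome of the slot, $0\le\Gamma(Q^+)+U_\Sigma\le Ce^{-V(q)}$. This is because $V$ is Lipschitz, and $U_\Sigma>0$ forces $V(q)\le\kappa_1D$. Lemma 3 and the total variation assumption now give, at every state,
$$\mathbb E_q[\Gamma(Q^+)+U_\Sigma]\le\Gamma(q)+Ce^{-c|q|}+C\big(\epsilon+1\{q\in\mathcal F\}\big)e^{-V(q)}.$$
Multiply by $|q|$, use $W^+\le W+D$, and take steady-state expectations. The finite terms $\mathbb E[W^+\Gamma(Q^+)]$ and $\mathbb E[W\Gamma(Q)]$ cancel, leaving
$$\mathcal T\le C\,\mathbb E[We^{-cW}]+C\,\mathbb E[(1+\epsilon W)e^{-V(Q)}]+C\,\mathbb E\big[We^{-V(Q)}1\{Q\in\mathcal F\}\big].$$
The first term is $o(1)$ by Lemma 1(b). Since $V\ge(\min_k\kappa_k)\ell_1$, the second is $o(1)(1+\mathcal T)$ by Lemma 1(c). Absorb $o(1)\mathcal T$ into the left side. ∎

*Proof of Theorem 1(c).* Throughput optimality follows from Proposition 2. On $\mathcal F_g$,
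$$We^{-V(Q)}\le\max_kWe^{-\kappa_kg_k(W)}.$$
Under (2), the right side is a bounded function of $W$ that vanishes at infinity. Lemma 1(b) and Proposition 3 give $\mathcal T\to0$.

For the second assertion, decrease the $\theta_k$ slightly, so that the $\kappa_k$ become distinct and (2) still holds. ∎

#### 4.1.3 The Lower Bound

For a stock function $g$, let
$$\hat g(w)=\int_1^2g(s(w+1))\,ds=\frac1{w+1}\int_{w+1}^{2w+2}g(x)\,dx .$$
This function is nondecreasing and locally Lipschitz, and $g(w)\le\hat g(w)\le g(2w+2)$. Its derivative is at most $2g(2w+2)/(w+1)$, which is bounded and tends to zero. By Lemma 1(b), every throughput optimal policy has $\mathbb E|\hat g(W^+)-\hat g(W)|=o(1)$.

Let $Y$ be an integrable function of the steady state. Suppose that $Y^+-Y=Z+Z'$, with $|Z|\le D$ and $\mathbb E|Z'|=o(1)$. Stationarity of $\varphi(Y)$ and (3) give
$$\mathbb E[\varphi'(Y)Z]\ge-\frac{D^2}{2R}-o(1). \tag{5}$$
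In each use of (5), the term $Z'$ consists of unused service and increments of $\hat g(W)$.

The next lemma shows that holding a set of queues near a given level forces unused service.

**Lemma 4.** *Fix a throughput optimal policy, a positive multiple $h$ of some $\hat g$, and constants $r\in(0,1]$ and $\theta,B,c_0>0$. Suppose that for each small $\epsilon$ there is a proper set $I$ such that*

- *$r>\mu_I/\mu_\Sigma$ and $\theta\ge\theta(I,r)$;*
- *$P_I(q)\le r$ for all $q$;*
- *$\mathbb P(Q_I\le h(W)+B)\ge c_0$.*

*Then there is a constant $K$ with $e^{-\theta h(K\mathbb EW)}\le C\epsilon$. If the policy is optimal, then $\theta h(w)-\log w\to\infty$.*

*Proof.* Put $d(q)=r-P_I(q)\in[0,1]$. Apply (5) to $Y=h(W)+B+R-Q_I$, with $Z=-X_I$:
$$\lambda\,\mathbb E[\varphi'(Y)d(Q)]\ge(\lambda r-\mu_I)\,\mathbb E\varphi'(Y)-\frac{D^2}{2R}-o(1).$$
Here $\mathbb E\varphi'(Y)\ge c_0$ and $\lambda r-\mu_I\ge c$. For a large fixed $R$, we obtain
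$$\mathbb E\big[d(Q)1\{Q_I\le h(W)+B+R\}\big]\ge c_1>0 .$$
By Lemma 1(b) and Markov's inequality, there is $K$ such that $1/(K\epsilon)\le W\le K\mathbb EW$ with probability at least $1-c_1/2$. With $f(q)=e^{-\theta q_I}$, it follows that
$$\mathbb E\big[d(Q)f(Q)1\{W\ge1/(K\epsilon)\}\big]\ge c\,e^{-\theta h(K\mathbb EW)}. \tag{6}$$

We have $f(Q^+)+CU_\Sigma\ge f(q)e^{-\theta X_I}$. Also $M(I,r,\theta)\ge1$, and $M$ is affine and strictly decreasing in its second argument. Hence
$$\mathbb E_q[f(Q^+)+CU_\Sigma]\ge\big(1+c\,d(q)-C\epsilon\big)f(q). \tag{7}$$
In steady state, (7) gives $\mathbb E[d(Q)f(Q)]\le C\epsilon$. With (6), this proves the first assertion.

Now multiply (7) by $|q|$ and use $W\le W^++D$. Stationarity gives
$$\mathbb E[Wd(Q)f(Q)]\le C\mathcal T+C\epsilon+C\,\mathbb E[(1+\epsilon W)f(Q)].$$
For an optimal policy, the right side tends to zero by Lemma 1(a) and (c), and $\mathbb EW\le\zeta/\epsilon$. Then (6) gives $\epsilon^{-1}e^{-\theta h(K\zeta/\epsilon)}\to0$. Take $w=K\zeta/\epsilon$. ∎

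**The construction.** Fix $k<N$ and a set $I$ of size $k$ with $\theta(I,\rho(I))=\theta_k$. Let $R$ be a large constant. Define a policy in $\Pi(\mathcal F_g,\rho)$ as follows.

- Outside $\mathcal F_g$, use the reference rule.
- Inside $\mathcal F_g$, let $i$ be a shortest queue, and let $j$ be a shortest queue among those outside $I$. If $q_i<\hat g_k(|q|)+R$, choose $i$ with probability $\rho(I)$ and $j$ otherwise. If $q_i\ge\hat g_k(|q|)+R$, choose $j$.

The policy has four properties.

- **(P1)** $P_I\le\rho(I)$ at every state. Outside $\mathcal F_g$, this is (1).
- **(P2)** $P_J\ge\rho(J)$ for every bottom set $J\not\subseteq I$, because such a set contains both $i$ and $j$.
- **(P3)** If $\ell_1(q)<\hat g_k(|q|)+R$, the policy meets $\rho$ at $q$. Indeed, a bottom set $J\subseteq I$ contains $i$, and $\rho(I)\ge\rho(J)$.
- **(P4)** Inside $\mathcal F_g$, a queue $n\in I$ with $q_n\ge\hat g_k(|q|)+R$ receives nothing.

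**Lemma 5.** *If $R$ is large enough and this policy is throughput optimal, then $\mathbb P(Q_I\le k\hat g_k(W)+2kR)\ge1/2$ for all small $\epsilon$.*

*Proof.* The constants $c,C$ in this proof do not depend on $R$.

*Step 1: the queues outside $I$ are long.* By (P2) and Lemma 2, for a small $s>0$ the function $\Lambda(q)=e^{s|q|}\Phi_I(q)$ satisfies $\mathbb E_q\Lambda(Q^+)\le(1-c)\Lambda(q)+C$ everywhere. Iterating from the empty state and using Fatou's lemma gives $\mathbb E\Lambda(Q)\le C$. In particular, $\mathbb Ee^{sW-\gamma Q_n/2}\le C$ for $n\notin I$. Therefore
$$\mathbb P(Q_n\le sW/\gamma)\le\mathbb P(W\le x)+Ce^{-sx/2}.$$
With $x=\epsilon^{-1/2}$, this is $o(1)$.

*Step 2: the state is usually in $\mathcal F_g$.* Apply (5) to $Y_n=\hat g_k(W)+R-Q_n$, and sum over $n$:
$$\mathbb E\sum_n\varphi'(Y_n)(\lambda P_n-\mu_n)\le C/R+o(1). \tag{8}$$
With probability $1-o(1)$ we have $W/N\ge\hat g_k(W)+R$. On this event, $(\varphi'(Y_n))_n$ is a nonnegative combination of indicators of bottom sets, with total weight $\max_n\varphi'(Y_n)$. If that weight is positive, (P3) gives $\lambda P_J-\mu_J\ge c$ for every bottom set $J$. So on this event the sum in (8) is at least $c\,1\{\ell_1(Q)<\hat g_k(W)\}$. The sum is always bounded, and hence
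$$\mathbb P(\ell_1(Q)<\hat g_k(W))\le C/R+o(1).$$

The inequality $\ell_1(Q)\ge\hat g_k(W)$ implies the first $k$ constraints of $\mathcal F_g$. For $m>k$, the $m$ shortest queues include one outside $I$. By Step 1, $\ell_m(Q)\ge sW/(\gamma N)\ge g_m(W)$ with probability $1-o(1)$. Thus $\mathbb P(Q\notin\mathcal F_g)\le C/R+o(1)$.

*Step 3: the queues in $I$ are short.* For $n\in I$, apply (5) to $Y=Q_n-\hat g_k(W)-R$. By (P4), $\varphi'(Y)P_n=0$ on $\mathcal F_g$. Hence
$$\mu_n\,\mathbb P(Q_n\ge\hat g_k(W)+2R)\le\lambda\,\mathbb P(Q\notin\mathcal F_g)+C/R+o(1)\le C/R+o(1).$$
Sum over $n\in I$ and take $R$ large. ∎

*Completion of the proof of Theorem 1.* Suppose that the constructed policy is throughput optimal. By (P1) and Lemma 5, Lemma 4 applies with $r=\rho(I)$, $\theta=\theta_k$ and $h=k\hat g_k$. Since $\theta h(w)\le\kappa_kg_k(2w+2)$, it gives
$$\exp\big(-\kappa_kg_k(2K\mathbb EW+2)\big)\le C\epsilon. \tag{9}$$
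For $k=1$ and bounded $g_1$, this is impossible. That proves the "only if" part of (a).

If the policy is optimal, Lemma 4 gives $\kappa_kg_k(2w+2)-\log w\to\infty$, which is (2) for this $k$. Since $k$ was arbitrary, (b) follows. ∎

### 4.2 Proof of Theorem 2

The region is $\mathcal F_g$ with $g_k(w)=\beta\log(1+w)/\min_{j\le k}\kappa_j$. Throughput optimality follows from Theorem 1(a).

On $\mathcal F$ we have $We^{-V(Q)}\le(1+W)^{1-\beta}$. Lemma 1(a), Proposition 3 and Jensen's inequality give, uniformly over the class,
$$\epsilon(1+\mathbb EW)\le C(1+\mathbb EW)^{1-\beta}.$$
Hence $\mathbb EW\le C\epsilon^{-1/\beta}$.

For the policy constructed with $k=1$, inequality (9) reads $(2K\mathbb EW+3)^{-\beta}\le C\epsilon$. Hence $\mathbb EW\ge c\,\epsilon^{-1/\beta}$. ∎

## 5 Conclusions

The cone of [11] can be enlarged until only a logarithmic layer along the boundary remains, and no rule outside the free region can make a sublogarithmic layer suffice. For regions defined by stock functions, and without ties, condition (2) gives the exact requirement for each number of short queues.

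Two questions remain open. With ties, we do not determine the lower-order term in the criterion. Also, we have not shown in general that some rule attains the constant $\theta^*$ of Proposition 1.

## Appendix A. Proof of Lemma 1

Let $Z=A-\sum_nS_n$. It is independent of $Q$, with $\mathbb EZ=-\epsilon$ and $\mathbb EZ^2=\zeta+O(\epsilon)$. Since $A^{(0)}$ is not constant, $\zeta>0$.

(a) Take first and second moments in $W^+-U_\Sigma=W+Z$, and use $\mathbb EU_\Sigma^2\le D\,\mathbb EU_\Sigma$.

(b) Let $f(w)=\max(x+D-w,0)^2$. This function is convex, and it is quadratic for $w\le x+D$. Since $W+Z\ge-D$,
$$f(W^+)\ge f(W)+f'(W)Z+Z^21\{W\le x\}-2(x+2D)U_\Sigma .$$
We have $\mathbb E[f'(W)Z]\ge0$, because $f'\le0$. Stationarity gives $\mathbb EZ^2\cdot\mathbb P(W\le x)\le2(x+2D)\epsilon$.

(c) Start the stationary chain at time $0$ and fix an integer $j$. Suppose that $\ell_1(Q(0))\le j$ and that $\mathcal E$ occurs in slots $0,\dots,j$. Then there is unused service in slot $j$. Also $W(0)\le W(j+1)+(j+1)D$. Therefore
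$$\mathbb P(\mathcal E)^{j+1}\,\mathbb E\big[(1+\epsilon W)1\{\ell_1(Q)\le j\}\big]\le\epsilon\big(1+\epsilon(j+1)D+\mathcal T\big).$$
By (a), the states with $\ell_1>j$ contribute at most $Ce^{-tj}(1+\mathcal T)$. The expectation in (c) is thus at most $(C_j\epsilon+Ce^{-tj})(1+\mathcal T)$. Let $\epsilon\to0$ and then $j\to\infty$. ∎

## Appendix B. Proof of Lemma 2

Write $\phi^J=b^{|J|}\exp(-\gamma2^{-|J|}q_J)$, also for $J=\mathcal N$.

Let $J\not\subseteq I$ be a bottom set. We have $Q_J^+\ge q_J+X_J$ and $0<\gamma2^{-|J|}<\theta(J,\rho(J))$. So for small $\epsilon$, one slot multiplies $\phi^J$ in expectation by at most $1-2c$, where $c$ does not depend on $b$.

Let $J$ be proper but not a bottom set. Some $n\notin J$ has $q_n\le\max_{m\in J}q_m\le q_J$. Then $q_{J\cup\{n\}}\le2q_J$, so $\phi^J\le\phi^{J\cup\{n\}}/b$. The terms of $\Phi_I$ of this kind therefore sum to at most $2^N(\Phi_I+\phi^{\mathcal N})/b$. Each grows by at most a factor $e^{\gamma D}$ in one slot. Thus
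$$\mathbb E_q\Phi_I(Q^+)\le(1-2c)\Phi_I+e^{\gamma D}2^N(\Phi_I+\phi^{\mathcal N})/b .$$
Choose $b\ge e^{\gamma D}2^N/c$. ∎

## Appendix C. Proof of Claim 1

In Steps 1–5, the constants $c,C$ do not depend on $L$.

**Step 1: expansion.** Let $\pi^J$ be the probability weights on proper sets that are proportional to $e^{-\langle v^J,q\rangle/L}$. Put
$$p=\sum_J\pi^Jv^J,\qquad\chi=1-\max_J\pi^J,\qquad G(u)=\mathbb E_qe^{-\langle u,X\rangle}-1 .$$
The function $G$ is convex, and it is uniformly Lipschitz on bounded sets. We have
$$\frac{y(q+X)}{y(q)}=e^{-\langle p,X\rangle}\Big(\sum_J\pi^Je^{-\langle v^J-p,X\rangle/L}\Big)^L .$$
The first-order terms in the sum cancel, and $\sum_J\pi^J\|v^J-p\|^2\le C\chi$. So the sum is at most $1+C\chi/L^2$, and
$$\mathbb E_q\,y(q+X)\le y(q)\big(1+G(p)+C\chi/L\big). \tag{10}$$

**Step 2: the nearly minimal sets.** For each nonempty family $\mathcal A$ of proper sets, consider the linear program
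$$t(\mathcal A)=\min_x\Big\{\max_{J\in\mathcal A}\langle v^J,x\rangle:\ \langle v^J,x\rangle\ge1\text{ for all proper }J\Big\}.$$
It is feasible and its objective is at least $1$, so we can fix a minimizer. There are finitely many families. Choose $\tau\in(0,1)$ so that no value $t(\mathcal A)$ lies in $(1,1+\tau]$.

Now take $\mathcal A=\{J:\langle v^J,q\rangle\le(1+\tau)V(q)\}$. The feasible point $q/V(q)$ shows that $t(\mathcal A)\le1+\tau$, so $t(\mathcal A)=1$. The fixed minimizer $x$ has positive coordinates, and $\langle v^J,x\rangle=1$ for $J\in\mathcal A$. With $\xi=\sum_{J\notin\mathcal A}\pi^J$, we get
$$\xi\le2^Ne^{-\tau V(q)/L},\qquad\langle p,x\rangle\le1+C\xi. \tag{11}$$

If a member of $\mathcal A$ contains a longest queue, then $V(q)\ge c|q|$. The claim then holds for any fixed $L$, because $y(q+X)\le Cy(q)$. We may therefore assume otherwise, and then $\min_np_n\le C\xi$.

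**Step 3: reduction to bottom sets.** If $q_n\le q_m$, then $p_n\ge p_m$. To see this, pair each set containing $m$ but not $n$ with the set obtained by exchanging them. It follows that
$$p=(\min_np_n)\mathbf 1+\sum_{J\text{ bottom}}\tilde a^Jv^J\qquad\text{with }\tilde a^J\ge0 .$$
Taking the inner product with $x$ and using (11) gives $\sum_J\tilde a^J\le1+C\xi$. Put $v^\emptyset=0$. Normalize the weights if their sum exceeds one, and otherwise give the remainder to $\emptyset$. This yields probability weights $a^J$ on the bottom sets and $\emptyset$, with
$$\Big\|p-\sum_Ja^Jv^J\Big\|\le C\xi. \tag{12}$$

**Step 4: strict convexity.** Since the policy meets $\rho$ at $q$, we have $G(v^J)\le0$ whenever $J$ is a bottom set or empty. For two such sets $J\subsetneq J'$,
$$G\Big(\frac{v^J+v^{J'}}2\Big)\le-\frac12\,\mathbb E_q\Big(e^{-\langle v^J,X\rangle/2}-e^{-\langle v^{J'},X\rangle/2}\Big)^2\le-c. \tag{13}$$
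To justify the last inequality, fix a service vector $s\ge\mathbf 1$ of positive probability.

- If $\langle v^{J'}-v^J,s\rangle\ne0$, the square is positive when $A=0$ and $S=s$.
- Otherwise $J\ne\emptyset$ and $\theta_{|J|}\ne\theta_{|J'|}$. The square is then positive when $S=s$ and a nonempty batch is sent into $J$.

Both events have probability at least $c$, and there are finitely many outcomes. This proves (13).

Let $K$ maximize $a^K$. Write $\sum_Ja^Jv^J=\sum_{J,J'}a^Ja^{J'}(v^J+v^{J'})/2$. Convexity and (13) give
$$G\Big(\sum_Ja^Jv^J\Big)\le-c\Big(1-\sum_J(a^J)^2\Big)\le-c(1-a^K).$$
Since $\|\sum_Ja^Jv^J-v^K\|\le C(1-a^K)$, inequality (12) yields
$$G(p)\le-c\|p-v^K\|+C\xi. \tag{14}$$

**Step 5: use of the no-tie condition.** We show that
$$\chi\le C\|p-v^K\|+C\xi. \tag{15}$$
Let $k=|K|$. By (T), one of the following cases holds.

1. $K=\emptyset$. Then $\|p-v^K\|_1=\|p\|_1\ge\min_j\kappa_j$, and (15) holds because $\chi\le1$.
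2. $\kappa_j<\kappa_k$ for some $j<k$. Averaging $\langle v^J,x\rangle\ge1$ over the $j$-element subsets of $K$ gives $\langle v^K,x\rangle\ge\kappa_k/\kappa_j>1$. By (11), $c\le\langle v^K-p,x\rangle+C\xi$, and (15) again follows from $\chi\le1$.
3. $k\ge1$ and $\kappa_k<\kappa_j$ for all $j<k$. Let $z$ equal $1$ on $K$ and a large constant elsewhere. Then $\langle v^J-v^K,z\rangle\ge c$ for every proper $J\ne K$. Hence $\langle p-v^K,z\rangle\ge c(1-\pi^K)\ge c\chi$.

**Conclusion.** By (14) and (15), $G(p)\le-c\chi+C\xi$. Fix $L$ so large that $-c\chi$ absorbs the term $C\chi/L$ in (10). Then $\mathbb E_q\,y(q+X)\le y(q)(1+C\xi)$. By (11), $\xi\le2^Ny(q)^{\tau/L}$. The claim follows with $\eta=\tau/(2L)$. ∎

## Appendix D. Proofs of Corollaries 1 and 2

**Corollary 1.** A $\delta$-tilted distribution has $\sum_{n\le j}\Delta_n\ge\delta$ for every $1\le j<N$, so it meets $\rho_\delta$. The reference rule of $\rho_\delta$ has $\Delta=(\delta,0,\dots,0,-\delta)$, so it is $\delta$-tilted. Both directions of Theorem 1 therefore apply to the $\delta$-tilted policies, with all $g_k=g$.

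For proper $J$, let
$$\sigma^2(J)=\sum_{n\in J}\nu_n^2+\frac{\mu_J}{\mu_\Sigma}\mathbb E\big[(A^{(0)})^2\big]-\mu_J^2>0 .$$
This is the variance of $X_J$ under proportional random routing. Taylor expansion gives
$$M(J,\rho_\delta(J),\theta)=1-\delta\mu_\Sigma\theta+\tfrac12\big(\sigma^2(J)+O(\delta)\big)\theta^2+O(\theta^3).$$
Hence $\theta(J,\rho_\delta(J))\sim2\mu_\Sigma\delta/\sigma^2(J)$ as $\delta\to0$.

For $|J|\ge2$ we have $\mu_J^2>\sum_{n\in J}\mu_n^2$, so $\sigma^2(J)<|J|\max_n\sigma^2(\{n\})$. For small $\delta$, it follows that $\kappa_k>\kappa_1$ for all $k\ge2$. Then (T) holds, and (2) reduces to its case $k=1$. This proves (a).

Part (b) follows because the class grows as $\delta$ decreases, and $\theta_1\to0$ as $\delta\to0$. ∎

**Corollary 2.** Theorem 1 gives $b_d=1/\min_k\kappa_k$, with or without ties. Let $\rho_k$ be the value of the profile on sets of size $k$. For $|J|=k$, as $\mu\to0$,
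$$\frac{M(J,\rho_k,\theta)-1}{\mu}\to(e^\theta-1)\big(k-N\rho_ke^{-\theta}\big).$$
Hence $\kappa_k\to k\log(1+e_k/k)$, where $e_k=N\rho_k-k$. By submodularity, $e_k$ is concave in $k$.

For $d\ge3$ we have $e_1=d-1\ge2$, $e_{N-2}=2$ and $e_{N-1}=1$. The limit of $\kappa_k$ is therefore at least $\log3>1$ for $k\le N-2$. The limit of $\kappa_{N-1}$ is $(N-1)\log\frac N{N-1}<1$. For small $\mu$, the minimum is thus $\kappa_{N-1}$. It does not depend on $d$, because $\rho_{N-1}=1$.

For $d=2$ we have $e_1=e_{N-1}=1$, so $e_k\ge1$ for all $k<N$. The smallest limit is that of $\kappa_1$, which is $\log2<(N-1)\log\frac N{N-1}$. ∎

## Appendix E. Proof of Proposition 1

Apply (5) to $Y=\ell_1(Q)-\hat g(W)$, with $Z=\ell_1(Q^+)-\ell_1(Q)$. When $Y>0$, all queues are nonempty and the batch goes to a longest queue. Since $N\ge2$, some shortest queue receives nothing, so $\mathbb E_qZ\le-\min_n\mathbb P(S_n\ge1)$.

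It follows that $\mathbb P(Y\ge R)\le C/R+o(1)$. For a large fixed $R$ and each small $\epsilon$, some queue $n$ therefore has
$$\mathbb P(Q_n\le\hat g(W)+R)\ge\frac1{2N}.$$
Lemma 4 applies with $I=\{n\}$, $r=1$, $\theta=\theta^*$ and $h=\hat g$. It gives $\theta^*\hat g(w)-\log w\to\infty$. The result follows from $\hat g(w)\le g(2w+2)$. ∎
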